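\documentclass[11pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}{\overline{\tau}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Dynamic versus Static Event Triggering]{Dynamic Event Triggering Can Require Arbitrarily More Executions than Static Event Triggering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we compare Girard's dynamic event triggering mechanism with the static mechanism that it relaxes. From a common state, the dynamic mechanism never triggers first. We show that on planar linear systems this advantage can be reversed in the long run, by an arbitrary factor and for almost all initial conditions. For the mechanisms based on the derivative of a Lyapunov function, and for any $0<h<H$, we construct unstable plants on which the static mechanism has minimum inter-execution time $h$ and average $(h+H)/2$, whereas the average for the dynamic mechanism is arbitrarily close to $h$. With the recommended filter rate, this holds uniformly in the parameter $\theta$. On a suitable open loop stable plant, the static mechanism executes $O(\log T)$ times up to time $T$, whereas every tuning of the dynamic one executes at a positive rate. An unbounded gap is also obtained for the mechanisms based on the relative error, for each fixed tuning with zero initial internal variable, on a family of systems whose threshold tends to zero.
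\end{abstract}

\maketitle

\section{Introduction}

In event-triggered control, the input of a plant is updated only when an event triggering mechanism (ETM) asks for it, in order to save computation and communication (see e.g.~\cite{HJT2012}). The static ETM of~\cite{tabuada2007} triggers as soon as a certain signal ceases to be positive. The dynamic ETM of Girard~\cite{girard} filters this signal and tolerates negative values for a while. From a given state, it triggers no earlier than the static ETM~\cite[Proposition 2 and Remark 2]{girard}. The same one-step comparison supports later designs such as~\cite{ong}. The load on a processor or a network, however, depends on the whole sequence of executions. Remark 1 of~\cite{girard} points out that the comparison gives no information beyond the first step, except that the dynamic ETM inherits the minimum inter-execution time of the static one. The simulations of that paper show a large gain on average.

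In this paper, we show that the inherited bound cannot be improved in general, even for the long-run average, and even when the static ETM does far better than this bound. The gain at each step is itself the cause of the loss. In our examples, the static ETM locks onto instants at which a component of the state almost vanishes, and each such instant is followed by a long interval without executions. A mechanism that waits slightly longer misses these instants.

The closest earlier work that we know is~\cite{gleizer2021}. It observes that triggering as late as possible is a greedy strategy, and it computes self-triggered policies that execute early and more than double the smallest average inter-execution time on a numerical example. Here, the better policy is the unmodified static ETM, and the gap is proved to be unbounded. The asymptotic behavior of static ETM is studied in~\cite{postoyan2023,rajan,gleizer2022}; we borrow from~\cite{rajan,gleizer2022} the reduction to a map on the directions of the state. Negative results comparing event-triggered with periodic control in the presence of disturbances can be found in~\cite{meister,antunes}. We are not aware of an earlier result in which the dynamic ETM loses an unbounded factor against the static one.

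Section~\ref{sec:2} recalls the mechanisms and gives a bound that is valid for arbitrary execution sequences. Section~\ref{sec:3} contains the main construction, which consists of two unstable scalar loops sharing an ETM. In section~\ref{sec:4}, we give one system with an infinite gap for all tunings, and we treat the ETM based on the relative error. A numerical instance is worked out in section~\ref{sec:example}.

\paragraph*{Notation} The Euclidean norm is $\|\cdot\|$, and $g(t^-)$ is the left limit of $g$ at $t$. A line always means a line through the origin.

\section{Triggering Mechanisms and Their Long-Run Behavior}
\label{sec:2}

We deal with linear systems under sample-and-hold feedback:
\begin{equation}
\label{eq:sys}
\dot x(t)=Ax(t)+BKx(t_i),\quad e(t)=x(t_i)-x(t),\quad t\in[t_i,t_{i+1}),
\end{equation}
where $0=t_0<t_1<\dots$ are the execution times. We write $\tau_i=t_{i+1}-t_i$. If $x(t_i)=0$, no further execution takes place.

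\subsection{Static and dynamic event triggering mechanisms}

Let $V(x)=x^\top Px$, where $P$ and $Q=-(A+BK)^\top P-P(A+BK)$ are symmetric positive definite. Let $\kappa$ be the largest number such that $Q\ge\kappa P$, and let $\sigma\in(0,1)$. For linear systems, the signal monitored in~\cite[Section 3]{girard} is
\begin{equation}
\label{eq:signal}
s=\sigma x^\top Qx-2x^\top PBKe=-\dot V-(1-\sigma)x^\top Qx.
\end{equation}
We use this signal everywhere except in section~\ref{sec:norm}. The \emph{static} ETM is
\begin{equation}
\label{eq:static}
t_{i+1}=\inf\{t>t_i \mid s(t^-)\le 0\}.
\end{equation}
Its minimum inter-execution time is the infimum of $\tau_0$ over $x(0)\neq0$. The \emph{dynamic} ETM, with parameters $\lambda>0$ and $\theta,\eta_0\ge0$, is
\begin{equation}
\label{eq:dynamic}
\begin{array}{l}
\dot\eta=-\lambda\eta+s,\quad \eta(0)=\eta_0,\\
t_{i+1}=\inf\{t>t_i\mid \eta(t)+\theta s(t^-)\le0\}.
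\end{array}
\end{equation}
The choice recommended in~\cite{girard} is $\eta_0=0$ and $\lambda=(1-\sigma)\kappa$, with $\theta=1/(2\|A+BK\|-\lambda)$ as a suggested compromise.

We use the following facts from~\cite[Lemma 1, Remark 2, proof of Theorem 5]{girard}. Under (\ref{eq:dynamic}), $\eta\ge0$ and $\eta+\theta s\ge0$ at all times, and $\eta+\theta s=0$ at $t_{i+1}^-$. In particular,
\begin{equation}
\label{eq:etadecay}
\dot\eta\ge-(\lambda+1/\theta)\eta\quad\text{if }\theta>0.
\end{equation}
With the signal (\ref{eq:signal}), the function $W=V+\eta$ satisfies
\begin{equation}
\label{eq:W}
\dot W=-(1-\sigma)x^\top Qx-\lambda\eta,
\end{equation}
so $x$ and $\eta$ converge exponentially to zero.

\begin{definition}
The \emph{average inter-execution time} of a trajectory is $\av=\limsup_{n\to\infty}t_n/n$, with $\av=+\infty$ if there are finitely many executions. We write $\av_s$ and $\av_d$ for the static and dynamic ETM applied to the same system, with the same $V$, $\sigma$ and $x(0)$.
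\end{definition}

All the finite values of $\av_s$ computed below are true limits, so the upper limit can only favor the dynamic ETM.

\subsection{The cost of missing a deadbeat time}

Suppose that a component $y$ of the state obeys $\dot y=ay-ky(t_i)$, with $a\ne0$ and $k>\max(a,0)$. Then $y(t_i+t)=m(t)y(t_i)$, where
\begin{equation}
\label{eq:m}
m(t)=\frac ka\left(1-e^{a(t-h)}\right),\qquad h=\frac1a\ln\frac{k}{k-a}>0.
\end{equation}
The function $m$ is decreasing, with $m(0)=1$ and $m(h)=0$. We call $h$ the \emph{deadbeat time} of the loop. The next lemma is a counting argument of the kind used for data-rate bounds, for instance in~\cite{khojasteh}.

\begin{lemma}
\label{lem:count}
Let $y(0)\neq0$, and consider any execution sequence such that $\delta_i=\tau_i-h>0$ for all $i$.
\begin{enumerate}
\item If $a>0$ and $y$ is bounded, then the sequence is infinite, and there is a constant $C$ such that for all $n\ge1$,
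\begin{equation}
\label{eq:count}
a\left(\frac{t_n}{n}-h\right)\le\ln\left(1+\frac1n\sum_{i=0}^{n-1}\frac1{a\delta_i}\right)+\frac Cn.
\end{equation}
\item If $\inf_i\delta_i>0$ and $y$ converges exponentially to zero, then $\av<+\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $y(t_n)=y(0)\prod_{i<n}m(\tau_i)\neq0$. If $t_n$ were the last execution, $|y|$ would increase after $t_n+h$, and it would be unbounded if $a>0$. Hence the sequence is infinite in both cases.

If $a>0$, then $k/a>1$ and $1-e^{-v}\ge v/(1+v)$ for $v\ge0$ give
\begin{equation}
\label{eq:logm}
\ln|m(\tau_i)|\ge a\delta_i-\ln\left(1+\frac1{a\delta_i}\right).
\end{equation}
The partial sums of the left-hand side are bounded above, so (\ref{eq:count}) follows from the concavity of the logarithm.

For the second claim, let $\delta=\inf_i\delta_i$. There are $C,r>0$ such that $|m(h+\delta)|^n|y(0)|\le|y(t_n)|\le Ce^{-rt_n}$, whence $t_n=O(n)$.
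\end{proof}

\section{The Case of Two Unstable Loops}
\label{sec:3}

Let $0<h<H$ and $a\ge(\ln2)/h$. We put $(a_1,a_2)=(a,2a)$, $(h_1,h_2)=(h,H)$ and
\begin{equation}
\label{eq:plant}
\begin{array}{c}
A=\diag(a_1,a_2),\quad B=P=I,\quad K=-\diag(k_1,k_2),\\[2pt]
k_j=a_j/(1-e^{-a_jh_j}).
\end{array}
\end{equation}
Loop $j$ has deadbeat time $h_j$; let $m_j$ be the corresponding function (\ref{eq:m}). We have $a<k_1\le2a$ and $Q=2\diag(f_1,f_2)$, where $f_j=k_j-a_j=a_j/(e^{a_jh_j}-1)$. Since $f_2<2a/(e^{2ah}-1)<f_1$, we have $\kappa=2f_2$. Between executions, $s=s_1+s_2$ with
\begin{equation}
\label{eq:sj}
s_j(t_i+t)=2k_jm_j(t)\psi_j(t)\,x_j(t_i)^2,
\end{equation}
where
$$
\psi_j(t)=1-\beta_jm_j(t)=\frac{\beta_je^{a_jt}-(1-\sigma)}{e^{a_jh_j}-1}>0,\qquad
\beta_j=1-\sigma e^{-a_jh_j}\in(\tfrac12,1).
$$

\subsection{Static event triggering mechanism}

On either loop alone, the static ETM would steer the state exactly to zero, a degenerate situation that is set aside in~\cite{girard}. When both loops are active, the origin is never reached, but the mechanism finds the two deadbeat times by itself.

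\begin{proposition}
\label{pro:static}
Consider (\ref{eq:plant}) with the static ETM and any $\sigma\in(0,1)$. The inter-execution times lie in $[h,H]$, and both bounds are attained. For all $x(0)$ outside four lines, which include the two axes, one of the sequences $(\tau_{2i})$, $(\tau_{2i+1})$ tends to $h$ and the other tends to $H$. For these initial conditions, $\av_s=(h+H)/2$ and $x(t)$ tends to zero faster than any exponential.
\end{proposition}

\begin{proof}
By (\ref{eq:sj}), $\tau_0=h$ if $x_2(0)=0$, and $\tau_0=H$ if $x_1(0)=0$. Define
$$
\varphi=\frac{\psi_2}{\psi_1}\ \text{ on }[h,H],\qquad
\Theta=\frac{m_2\psi_2}{|m_1|\psi_1}\ \text{ on }(h,H).
$$
Put $v=e^{at}\ge2$ and $c_j=(1-\sigma)/\beta_j\in(0,1)$. Up to positive constant factors, $\varphi$ and $\Theta$ are respectively
$$
\frac{v^2-c_2}{v-c_1}\qquad\text{and}\qquad
(e^{2aH}-v^2)\cdot\frac{v-\sqrt{c_2}}{v-e^{ah}}\cdot\frac{v+\sqrt{c_2}}{v-c_1}.
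$$
Since $v^2-2c_1v+c_2>0$, we have $\varphi'>0$. The three factors of $\Theta$ are positive and have negative derivatives. Thus $\Theta'<0$, and $\Theta$ decreases from $+\infty$ to $0$.

Suppose that both components of $x(t_i)$ are nonzero, and let
$$
R_i=\frac{k_1x_1(t_i)^2}{k_2x_2(t_i)^2}.
$$
The signal $s(t_i+t)$ is positive on $[0,h]$ and has the sign of $\Theta(t)-R_i$ on $(h,H)$. Hence $\tau_i=\Theta^{-1}(R_i)\in(h,H)$, and both components remain nonzero at $t_{i+1}$. From $R_{i+1}=R_im_1(\tau_i)^2/m_2(\tau_i)^2$, we obtain
\begin{equation}
\label{eq:product}
R_iR_{i+1}=\varphi(\tau_i)^2,\qquad\text{and therefore}\qquad
\frac{R_{i+2}}{R_i}=\frac{\varphi(\tau_{i+1})^2}{\varphi(\tau_i)^2}.
\end{equation}

The equation $|m_1|=m_2$ has exactly one solution in $(h,H)$, so $R_1=R_0$ holds on exactly two lines, which we exclude. If $R_1>R_0$, then (\ref{eq:product}) gives $R_2<R_0<R_1$. After a shift of the index, we may thus assume that $R_1<R_0$. Then $\tau_0<\tau_1$ and $q=\varphi(\tau_1)^2/\varphi(\tau_0)^2>1$.

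By induction, (\ref{eq:product}) gives $\tau_i\le\tau_0$ and $R_{i+2}\ge qR_i$ for even $i$, and $\tau_i\ge\tau_1$ and $R_{i+2}\le R_i/q$ for odd $i$. Hence $\tau_{2i}\to h$ and $\tau_{2i+1}\to H$. Finally, over two consecutive intervals, $x_j$ is multiplied by $m_j(\tau_i)m_j(\tau_{i+1})$, which tends to zero for $j=1,2$.
\end{proof}

This alternation is reminiscent of the zigzag of steepest descent with exact line search~\cite{akaike}. The particular feature here is that the two limiting step lengths are the extreme ones.

\subsection{Dynamic event triggering mechanism}

The dynamic ETM always overshoots the deadbeat time $h$. The following proposition measures what this costs. Note that its second bound involves neither $\theta$ nor $H$.

\begin{proposition}
\label{pro:dynamic}
Consider (\ref{eq:plant}) with $ah\ge1$ and $a(H-h)\ge1$. Let $\sigma\in(0,1)$, $\lambda>0$, $\theta,\eta_0\ge0$ and $x_1(0)\neq0$. Then
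\begin{equation}
\label{eq:bound1}
h\le\av_d\le h+\frac{\lambda H+\ln\left(108(1+a\theta)\right)}{a}.
\end{equation}
If $\lambda\le(1-\sigma)\kappa$, then also
\begin{equation}
\label{eq:bound2}
\av_d\le h+\frac2a\ln\frac{250\,ah}{\sigma}.
\end{equation}
\end{proposition}

\begin{proof}
Let
$$
E_i=x_1(t_i)^2,\quad \eta_i=\eta(t_i),\quad \delta_i=\tau_i-h,\quad w_i=\frac{E_i}{3\eta_i+E_i}\le1.
$$
If $E_i>0$, then $s\ge s_1>0$ on $[t_i,t_i+h)$, so $\delta_i>0$ and $E_{i+1}>0$. Thus Lemma~\ref{lem:count} applies to $x_1$, and $\av_d\ge h$.

Since $\psi_1\ge1-m_1$ and $0<-\dot m_1=k_1-am_1\le k_1$ on $[0,h]$,
$$
\int_0^h2k_1m_1\psi_1\,dt\ge\int_0^12m(1-m)\,dm=\frac13.
$$
It follows that
\begin{equation}
\label{eq:credit}
\eta(t_i+h)\ge e^{-\lambda h}(\eta_i+E_i/3).
\end{equation}

Suppose that $a\delta_i\le1/4$. Then $\tau_i<H$, so $s_2\ge0$ on the whole interval. On $[h,\tau_i]$, we have $|m_1|\le2(e^{a\delta_i}-1)\le3a\delta_i$ and $\psi_1\le2$. Hence $s\ge-24a^2\delta_iE_i$ on $[t_i+h,t_{i+1})$, and the triggering condition gives
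$$
0=\eta_{i+1}+\theta s(t_{i+1}^-)\ge e^{-\lambda H}(\eta_i+E_i/3)-24a^2\delta_iE_i(\delta_i+\theta).
$$
Therefore
\begin{equation}
\label{eq:key}
\frac1{a\delta_i}\le e^{\lambda H}(18+72\,a\theta w_i).
\end{equation}
This inequality is trivial when $a\delta_i>1/4$, so it holds for all $i$. Together with $w_i\le1$ and (\ref{eq:count}), it proves (\ref{eq:bound1}).

Now let $\lambda\le(1-\sigma)\kappa$. As $aH\ge2$, we have $\kappa H=4aH/(e^{2aH}-1)<0.15$, so $e^{\lambda H}\le e^{\kappa H}\le4/3$. Put $u_n=at_n/n\ge ah\ge1$. We claim that
\begin{equation}
\label{eq:claim}
\frac1n\sum_{i=0}^{n-1}a\theta w_i\le\frac{u_n}{\sigma}+o(1)\qquad(n\to\infty).
\end{equation}
This is obvious for $\theta=0$. For $\theta>0$, (\ref{eq:etadecay}) and (\ref{eq:credit}) give
\begin{equation}
\label{eq:growth}
\eta_{i+1}\ge e^{-(\lambda+1/\theta)\tau_i}(\eta_i+E_i/3)>0,
\end{equation}
and we distinguish two cases.

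\emph{Case 1: $1+\lambda\theta\le1/\sigma$.} For $i\ge1$, (\ref{eq:growth}) yields
$$
w_i\le\ln\left(1+\frac{E_i}{3\eta_i}\right)\le\ln\frac{\eta_{i+1}}{\eta_i}+\left(\lambda+\frac1\theta\right)\tau_i.
$$
Since $\eta$ is bounded, summation gives $\sum_{i<n}a\theta w_i\le(1+\lambda\theta)at_n+O(1)$, which implies (\ref{eq:claim}).

\emph{Case 2: $1+\lambda\theta>1/\sigma$.} Then $\lambda+1/\theta<\lambda/(1-\sigma)\le\kappa$. For $i\ge1$, let $Y_i=k_2\theta x_2(t_i)^2/\eta_i$. If $\tau_i\le H$, the concavity of $m_2$ gives $0\le m_2(\tau_i)\le1-f_2\tau_i\le e^{-\kappa\tau_i/2}$, and thus
$$
Y_{i+1}\le e^{-(\kappa-\lambda-1/\theta)h}\,Y_i.
$$
If $\tau_i>H$, then $s_1$ and $s_2$ are negative at $t_{i+1}^-$, and
$$
\eta_{i+1}/\theta\ge-s_2(t_{i+1}^-)\ge2k_2\beta_2x_2(t_{i+1})^2,
$$
so $Y_{i+1}\le1$. Consequently, $Y_i\le1$ for all large $i$.

For such $i$, we have $s_2(t_{i+1}^-)\le2\eta_{i+1}/\theta$. Indeed, the left-hand side is negative if $\tau_i>H$. Otherwise, $m_2\psi_2\le1/(4\beta_2)\le1/2$ bounds it by $k_2x_2(t_i)^2\le\eta_i/\theta\le e^{\kappa H}\eta_{i+1}/\theta$. It follows that
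$$
aE_{i+1}\le2k_1\beta_1E_{i+1}\le-s_1(t_{i+1}^-)=\frac{\eta_{i+1}}{\theta}+s_2(t_{i+1}^-)\le\frac{3\eta_{i+1}}{\theta}.
$$
Hence $a\theta w_{i+1}\le1$ for all large $i$, and (\ref{eq:claim}) holds again.

Combining (\ref{eq:count}), (\ref{eq:key}) and (\ref{eq:claim}), we get for large $n$
$$
u_n-ah\le\ln\left(25+\frac{96u_n}{\sigma}+o(1)\right)+o(1)\le\ln\frac{125u_n}{\sigma}.
$$
Moreover, $\ln u_n\le\ln(2ah)+u_n/(2ah)-1\le\ln(2ah)+(u_n-ah)/2$. Thus $u_n-ah\le2\ln(250ah/\sigma)$, which is (\ref{eq:bound2}).
\end{proof}

The two propositions combine into our main result.

\begin{theorem}
\label{th:main}
Let $\sigma\in(0,1)$, $0<h<H$ and $\omega,\Lambda>0$. For all sufficiently large $a$, the static ETM for system (\ref{eq:plant}) has minimum inter-execution time $h$, and for all $x(0)$ outside four lines,
$$
\av_s=\frac{h+H}{2}\qquad\text{and}\qquad h\le\av_d\le h+\omega.
$$
The bound on $\av_d$ holds simultaneously for all $\eta_0\ge0$ and all $\lambda>0$, $\theta\ge0$ such that $\lambda\le(1-\sigma)\kappa$ or $\max(\lambda,\theta)\le\Lambda$.
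\end{theorem}

\begin{proof}
Apply Propositions~\ref{pro:static} and~\ref{pro:dynamic}. As $a\to\infty$, the right-hand side of (\ref{eq:bound2}) tends to $h$. So does that of (\ref{eq:bound1}), uniformly for $\lambda,\theta\le\Lambda$.
\end{proof}

\begin{remark}
For any system whose static inter-execution times lie in $[h,H]$, the one-step comparison of~\cite{girard} gives $\av_d\ge h$, and hence $\av_s/\av_d\le H/h$. By Theorem~\ref{th:main}, the first bound is optimal and the second is optimal within a factor of two. Also, rule (\ref{eq:dynamic}) formally tends to rule (\ref{eq:static}) as $\theta\to+\infty$, but the theorem shows that $\av_d$ need not tend to $\av_s$.
\end{remark}

\begin{remark}
The loss is not specific to (\ref{eq:dynamic}). Consider any mechanism that keeps the state of (\ref{eq:plant}) bounded and guarantees $\tau_i\ge h+\delta$ with $\delta>0$. By Lemma~\ref{lem:count}, when $x_1(0)\ne0$ it satisfies
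$$
\av\le h+\frac1a\ln\left(1+\frac1{a\delta}\right),
$$
however large $H$ is. An instance is the rule from~\cite{mazo2010} that has the largest averages in the simulations of~\cite{girard}. It triggers when $V(x(t))\ge e^{-(1-\sigma)\kappa(t-t_i)}V(x(t_i))$. By (\ref{eq:W}), it triggers no earlier than (\ref{eq:dynamic}) with $\theta=0$, $\lambda=(1-\sigma)\kappa$ and $\eta(t_i)=0$. Under the assumptions of Proposition~\ref{pro:dynamic}, (\ref{eq:key}) allows us to take $\delta=1/(24a)$, so $\av\le h+(\ln25)/a$.
\end{remark}

\subsection{Influence of model perturbations}

The reversal does not depend on exact decoupling or on the relation $a_2=2a_1$. The following statement is proved in the appendix.

\begin{proposition}
\label{pro:robust}
Fix $\sigma,h,H,a,\lambda,\theta$ as in Proposition~\ref{pro:dynamic}, and let $\eta_0=0$ and $\omega>0$. For all $(A,B,K,P)$ close enough to (\ref{eq:plant}), with $P$ symmetric, we have $\av_s\ge(h+H)/2-\omega$ for almost all $x(0)$, and (\ref{eq:bound1}) holds whenever $|x_1(0)|\ge\omega\|x(0)\|>0$.
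\end{proposition}

\section{Two Further Separations}
\label{sec:4}

The proofs of the two results of this section are given in the appendix.

\subsection{One system for all parameters}

Theorem~\ref{th:main} leaves open the possibility that, once the system is known, some tuning recovers the performance of the static ETM. This can fail as well, and the gap can be infinite. Let $N(T)$ be the number of executions in $(0,T]$.

\begin{theorem}
\label{th:log}
For every $\sigma\in(0,1)$, there is a planar, single-input, controllable system (\ref{eq:sys}), with $A$ Hurwitz and $P=I$, that has the following properties.
\begin{enumerate}
\item Under the static ETM, for all $x(0)$ and all $T\ge1$,
$$
N(T)\le6+\frac{2\ln T}{\ln(1+\sigma)}.
$$
\item Under the dynamic ETM, for all $\lambda>0$, $\theta,\eta_0\ge0$ and all $x(0)$ outside one line, $\liminf_{T\to\infty}N(T)/T>0$.
\end{enumerate}
More generally, the second conclusion holds for any execution sequence that makes the state converge exponentially and for which $\inf_i\tau_i$ is strictly larger than the minimum inter-execution time of the static ETM.
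\end{theorem}

\subsection{Mechanisms based on the relative error}
\label{sec:norm}

The mechanisms of~\cite{tabuada2007} and~\cite[Section 2]{girard} are built from an input-to-state stability estimate. If $\dot V\le-\|x\|^2+\|e\|^2$ and the filter is linear, they are (\ref{eq:static}) and (\ref{eq:dynamic}) with
\begin{equation}
\label{eq:norm}
s=\sigma\|x\|^2-\|e\|^2.
\end{equation}
Consider two integrators with different gains:
\begin{equation}
\label{eq:integrators}
A=0,\quad B=I,\quad K=-\frac\lambda4\diag(1,2\sigma^2),\quad P=-K^{-1}.
\end{equation}
Here $\dot V=-2x^\top(x+e)\le-\|x\|^2+\|e\|^2$, as required.

\begin{theorem}
\label{th:norm}
Let $\lambda>0$, $\theta\ge0$ and $\eta_0=0$. There are $C,\sigma_0>0$, depending only on $\lambda$ and $\theta$, with the following property. For $0<\sigma<\sigma_0$, system (\ref{eq:integrators}) with the signal (\ref{eq:norm}) satisfies
$$
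\av_s=\frac{1+2\sigma^2}{\lambda\sigma(1+\sigma)}\qquad\text{and}\qquad\av_d\le C
$$
for all $x(0)$ outside a countable union of lines.
\end{theorem}

\section{Example}
\label{sec:example}

The constants of Proposition~\ref{pro:dynamic} are not optimized, and on a given system a direct calculation does better. Take
$$
A=\diag(1,2),\quad B=P=I,\quad K=-\diag(2,\,2+10^{-6}),\quad\sigma=0.1.
$$
This is (\ref{eq:plant}) with $a=1$, $h=\ln2$ and $H=\frac12\ln(2000001)$. By Proposition~\ref{pro:static}, $\av_s\approx3.97$ for almost all initial conditions.

For the dynamic ETM, let $\lambda=(1-\sigma)\kappa$ and $x_1(0)\ne0$. We have $m_1(t)=2-e^t$. By (\ref{eq:sj}) and a change of variable, at an elapsed time $t\in[h,H]$ with $m_1(t)=-u$,
\begin{align*}
\frac{\eta+\theta s}{4x_1(t_i)^2}\ge{}& e^{-\lambda H}\int_0^1\frac{v(1-0.95v)}{2-v}\,dv\\
&-\int_0^u\frac{v(1+0.95v)}{2+v}\,dv-\theta u(1+0.95u).
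\end{align*}
The right-hand side decreases with $u$. If it is positive at $u$, then $|m_1(\tau_i)|\ge e^{\tau_i}u/(2+u)$ for all $i$, and the boundedness of $x_1$ gives $\av_d\le\ln(1+2/u)$.

The first term exceeds $0.127$. The two subtracted terms add up to less than $0.11$ for $\theta=0$, $u=0.6$, and also for $\theta\le0.51$, $u=1/6$. Hence $\av_d\le1.47$ for $\theta=0$, and $\av_d\le2.57$ for the suggested value $\theta=1/(2-\lambda)$.

\section{Conclusion}

We have shown that the one-step advantage of dynamic event triggering gives no general guarantee on the average inter-execution time beyond the minimum inter-execution time of the static ETM. On planar linear systems, the static ETM can be better by any factor for almost all initial conditions. For the signal (\ref{eq:signal}), the same obstruction affects other mechanisms that enlarge the minimum inter-execution time by a fixed amount.

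These are worst-case results, and they do not contradict the gains reported in~\cite{girard}. The ratio of the closed loop eigenvalues grows at least exponentially with the gap in Theorem~\ref{th:main}, and it is of order $\sigma^{-2}$ for a gap of order at least $\sigma^{-1}$ in Theorem~\ref{th:norm}. The plant of Theorem~\ref{th:log} is open loop stable. We do not know whether an unstable linear plant can show an infinite gap for almost all initial conditions without the static ETM reaching the origin in finite time.

\section*{Appendix}

\subsection*{Proof of Proposition \ref{pro:robust}}

\begin{proof}
We call (\ref{eq:plant}) the nominal data. The matrices $P$ and $Q$ remain positive definite for nearby data.

\emph{Static ETM.} For the nominal data and every $x(0)\ne0$, we have $s(0)>0$ and the first zero of $s$ is simple. This follows from $\Theta'<0$ off the axes, and from $\dot m_j(h_j)\ne0$ on the axes. By compactness and the implicit function theorem, $\tau_0$ is a smooth function of the direction of $x(0)$ and of the data, near the nominal data.

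Write $s=x^\top\nu$ with $\nu=\sigma Qx-2PBKe$. For the nominal data, $\nu_j(t)=2k_j\psi_j(t)x_j(0)$. Thus $\nu(t_1^-)\ne0$, and this remains true for nearby data. Let $g$ map the direction of $x(0)$ to the direction orthogonal to $\nu(t_1^-)$. This is a smooth map of the projective line, it depends smoothly on the data, and it gives the direction of $x(t_1)$ whenever $x(t_1)\neq0$. For the nominal data, in the coordinate $\rho=x_1/x_2$,
$$
g(\rho)=-\frac{k_2\,\varphi(\tau_0(\rho))}{k_1\,\rho}.
$$
Since $\varphi'>0$ and $\Theta'<0$, the derivative of $\ln|g|$ with respect to $\ln|\rho|$ is less than $-1$ off the axes. The formula also shows that $g$ is regular at $0$ and $\infty$, so $g$ is a diffeomorphism. By the proof of Proposition~\ref{pro:static}, $g\circ g$ has exactly four fixed points. The two axes have multiplier $\varphi(h)/\varphi(H)<1$, and the other two points have multiplier greater than $1$.

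For nearby data, $g\circ g$ is therefore an orientation-preserving circle diffeomorphism with exactly two attracting and two repelling fixed points. Every direction other than the repelling ones converges to a cycle of $g$ of period two, which is close to the axes. The inter-execution times of this cycle are close to $h$ and $H$.

It remains to discard the trajectories that hit the origin. Write $x(t_i+t)=M(t)x(t_i)$. For nearby data, $\tau_i\le H+1$, and $M(t)\neq0$ on $[0,H+1]$. The analytic function $\det M$ has finitely many zeros in this interval. Hence only finitely many directions are sent to the origin in one step, and their preimages under the iterates of $g$ form a countable set.

\emph{Dynamic ETM.} Define $\delta$ by $1/(a\delta)=e^{\lambda H}(19+72a\theta)$, and let $r_i=|x_1(t_i)|/\sqrt{W(t_i)}$. We may assume that $\frac14I\le P\le4I$, so $r_0\ge\omega/2$ and $\|x\|\le2\sqrt W$.

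At time $t_i+t$, the triggering function $\eta+\theta s$ has the form
$$
e^{-\lambda t}\eta(t_i)+x(t_i)^\top G(t)x(t_i),
$$
where $G$ is continuous in $t$ and in the data. The nominal $G$ is diagonal. Its first entry is positive on $(0,h+\delta]$ by (\ref{eq:key}), and its second entry is positive on $(0,H]$. Also, for nearby data, $s>0$ during the first $h/2$ time units of each interval. By compactness, there is $\bar r>0$ such that, for all nearby data, $\tau_i\ge h+\delta$ always holds, and $\tau_i\ge H$ holds whenever $r_i\le\bar r$.

Let $\mu=|m_1(h+\delta)|$ and $r_*=\min(\omega/2,\,2\mu\bar r/3)$, and choose $T>H$ with $|m_1(T)|r_*>3$. For data close enough to the nominal ones,
$$
|x_1(t_i+t)-m_1(t)x_1(t_i)|\le\tfrac13\mu r_*\sqrt{W(t_i)},\qquad 0\le t\le\min(T,\tau_i).
$$
Suppose that $r_i\ge r_*$. Then $\tau_i<T$, since otherwise $|x_1(t_i+T)|>2\sqrt{W(t_i)}$, although $W$ is nonincreasing. Consequently,
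\begin{equation}
\label{eq:pert}
|x_1(t_{i+1})|\ge\tfrac23|m_1(\tau_i)|\,|x_1(t_i)|,\qquad r_{i+1}\ge\tfrac23|m_1(\tau_i)|\,r_i.
\end{equation}
If $r_i>\bar r$, this gives $r_{i+1}\ge r_*$. If $r_i\le\bar r$, it gives $r_{i+1}\ge r_i$, because $|m_1(H)|\ge e^{a(H-h)}-1>3/2$. By induction, (\ref{eq:pert}) holds for all $i$. Since $x_1$ is bounded, (\ref{eq:logm}) and (\ref{eq:pert}) yield
$$
a(\av_d-h)\le\ln\left(\frac32\left(1+\frac1{a\delta}\right)\right)\le\lambda H+\ln(108(1+a\theta)).\qedhere
$$
\end{proof}

\subsection*{Proof of Theorem \ref{th:log}}

\begin{proof}
Let $p=1+\sigma$ and $x=(z,y)$. We consider
$$
\dot z=-z+cy,\qquad\dot y=-py+u,\qquad u=-ky(t_i),
$$
where $k>0$ is small. Put $f=p+k$. The loop $y$ has deadbeat time $h=\frac1p\ln(f/k)$; let $m$ be its function (\ref{eq:m}). We set
$$
\varepsilon=ke^h,\qquad J=\frac{1+k-\varepsilon}{\sigma},\qquad
c=\sqrt{\frac{f(1-\sigma)}{\sigma J(J+1)}},
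$$
and $\rho_-=-cJ$, $\rho_+=c(J+1)$, $L=\rho_+-\rho_-$. As $k\to0$, we have $\varepsilon=k^{1-1/p}f^{1/p}\to0$, $J\to1/\sigma$ and $c^2\to\sigma(1-\sigma)$. Hence $\rho_\pm$ have finite nonzero limits, and for small $k$ we have $\rho_-<0<c<\rho_+$ and $c^2<4f$. The plant is controllable, the form $x^\top Qx=2(z^2-czy+fy^2)$ is positive definite, and
\begin{equation}
\label{eq:s2}
s=\sigma x^\top Qx+2ky\,(y(t_i)-y).
\end{equation}

\emph{Static ETM.} If $y(0)=0$, then $s$ stays positive and $N(T)=0$. If $y(t_i)\ne0$, let $\rho_i=z(t_i)/y(t_i)$ and $b=c/\sigma$. Between executions, the function $z+by+bky(t_i)$ has derivative equal to its opposite. Since $b(1+k)=b\varepsilon-\rho_-$, we get
\begin{equation}
\label{eq:zsol}
\frac{z(t_i+t)}{y(t_i)}+b\,m(t)+bk=e^{-t}(\rho_i-\rho_-+b\varepsilon).
\end{equation}
In particular, $z(t_i+h)=e^{-h}(\rho_i-\rho_-)y(t_i)$.

By (\ref{eq:s2}), $s>0$ on $[t_i,t_i+h)$. If $\rho_i=\rho_-$, then $\tau_i=h$ and the state reaches the origin. Otherwise, $\tau_i>h$. Thus $h$ is the minimum inter-execution time. Moreover, $\tau_i$ is finite: without an execution, the state would converge to a nonzero equilibrium, where $s<0$ by (\ref{eq:signal}).

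Let $\rho_i\ne\rho_-$, and define
$$
n(\rho)=\sigma(\rho^2-c\rho+f)-k=p+\sigma(\rho-\rho_-)(\rho-\rho_+).
$$
The equation $s(t_{i+1}^-)=0$ reads $m(\tau_i)=-k/n_i$, where $n_i=n(\rho_{i+1})$. As $-k/p<m(\tau_i)<0$, we have $n_i>p$, that is, $\rho_{i+1}\notin[\rho_-,\rho_+]$. From (\ref{eq:m}) and (\ref{eq:zsol}),
$$
g_i:=e^{-(\tau_i-h)}=\left(1-\frac p{n_i}\right)^{1/p},\qquad
\frac{g_i(\rho_i-\rho_-)}{\varepsilon}=b\left(1-\frac1{n_i}-g_i\right)-\frac{\rho_{i+1}}{n_i}.
$$
Since $p>1$, we have $1-p/n_i<g_i<1-1/n_i$. With $b(p-1)=c$, this gives
\begin{equation}
\label{eq:sandwich}
-\frac{\rho_{i+1}}{n_i}<\frac{g_i(\rho_i-\rho_-)}{\varepsilon}<\frac{c-\rho_{i+1}}{n_i}.
\end{equation}
Thus $\rho_{i+1}<\rho_-$ implies $\rho_i>\rho_-$, and $\rho_{i+1}>\rho_+$ implies $\rho_i<\rho_-$. If $\rho_0\neq\rho_-$, the sequence $(\rho_i)_{i\ge1}$ therefore alternates between $(-\infty,\rho_-)$ and $(\rho_+,+\infty)$.

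Let $\rho_i>\rho_+$, and write $\rho_{i+1}=\rho_--d$ with $d>0$. By (\ref{eq:sandwich}),
$$
g_i\rho_i<\varepsilon\,\frac{\rho_++d}{p+\sigma d(d+L)}\le C\varepsilon,\qquad\text{where } C=\rho_++\frac1{\sigma L}.
$$
For small $k$, we have $C\varepsilon\le\rho_+/2$. Then $g_i^p\le1/2$, so $n_i\le2p\le4$ and
$$
\sigma dL\le n_i-p=n_ig_i^p\le4(C\varepsilon/\rho_i)^p.
$$
For $\rho>\rho_+$, we have $\sigma\rho(\rho-c)>f(1-\sigma)$, and hence $n(\rho)<\sigma\rho(\rho-c)/(1-\sigma)$. Applying (\ref{eq:sandwich}) at index $i+1$, with $g_{i+1}<1$, we obtain
$$
d>\varepsilon\,\frac{\rho_{i+2}-c}{n(\rho_{i+2})}>\frac{\varepsilon(1-\sigma)}{\sigma\rho_{i+2}}.
$$
The last two displays give
$$
\rho_{i+2}>\frac{(1-\sigma)L}{4C^p}\,\varepsilon^{-\sigma}\rho_i^{\,p}.
$$

Put $\ell_i=\ln(\rho_i/\rho_+)>0$. Since $\varepsilon^{-\sigma}\to\infty$ while the other constants have positive limits, we can fix $k$ so small that $\ell_{i+2}\ge1+p\ell_i$. In addition, $\tau_i>-\ln g_i>\ell_i$. One of $\rho_1,\rho_2$ exceeds $\rho_+$, so $t_{2j+5}\ge p^j$ for all $j\ge0$. Taking $j=\lfloor\ln T/\ln p\rfloor+1$ gives $N(T)\le2j+4$, which proves the first claim.

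\emph{Dynamic ETM and other sequences.} Let $y(0)\ne0$. The last statement of the theorem follows from the second part of Lemma~\ref{lem:count}. For the dynamic ETM, (\ref{eq:s2}) shows that at time $t_i+t$,
$$
\frac{\eta+\theta s}{2k\,y(t_i)^2}\ge\int_0^te^{-\lambda(t-v)}m(v)(1-m(v))\,dv+\theta m(t)(1-m(t)).
$$
The right-hand side does not depend on $i$ and is positive on $(0,h]$. By continuity, it is positive on $(0,h+\delta]$ for some $\delta>0$. Thus $\tau_i\ge h+\delta$ for all $i$. The convergence is exponential by (\ref{eq:W}), so the lemma applies.
\end{proof}

\subsection*{Proof of Theorem \ref{th:norm}}

\begin{proof}
Multiplying $t$, $\eta$ and $\theta$ by $\lambda/4$, we may assume that $\lambda=4$. Let $\sigma\le1/200$, $\varepsilon=\sqrt\sigma$, $\mu=2\sigma^2$ and $\nu=\mu/\varepsilon$. With $x(t_i)=(y_i,z_i)$, we have
$$
x(t_i+t)=\big((1-t)y_i,\,(1-\mu t)z_i\big),\qquad e(t_i+t)=t\,(y_i,\mu z_i).
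$$
Thus $s(t_i+t)$ is a strictly concave quadratic function of $t$, positive at $t=0$. Its positive zero is at least $\varepsilon/(1+\varepsilon)$. We assume that $y_0z_0\ne0$.

\emph{Static ETM.} Let $b_i=1/\tau_i-\mu$, and write $\bar b=1-\mu-b$. The triggering condition reads
$$
\frac{y_i^2}{\sigma z_i^2}=L(b_i),\qquad L(b)=\frac{b^2-\nu^2}{1-\sigma\bar b^2},\qquad b_i\in[\nu,\,1-\mu+1/\varepsilon).
$$
The positive zero of $s$ is unique, so $L$ is an increasing bijection from this interval onto $[0,+\infty)$. The successor $b'$ of $b$ is determined by
\begin{equation}
\label{eq:bmap}
L(b')=L(b)\,\bar b^2/b^2.
\end{equation}
This map is finite-to-one. After discarding countably many lines, we may thus assume that $\bar b_i\ne0$ and $\bar b_i\neq b_i$ for all $i$. Then $y_i\ne0$, so $b_i>\nu$. As long as $\bar b_i<0$, the ratio $|\bar b_i|/b_i=1-(1-\mu)/b_i$ is bounded away from $1$, and $L(b_i)$ decreases geometrically. Hence $\bar b_i>0$ for some $i$.

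Let $b>\nu$, $\bar b>0$ and $\Pi(b)=b\bar b$. By (\ref{eq:bmap}), $b'-b$ has the sign of $\bar b-b$. Next, $b'-\bar b$ has the sign of $L(b')-L(\bar b)$; if $\bar b\le\nu$, both are positive, with $L(\bar b)$ given by the same formula. By (\ref{eq:bmap}), this is the sign of
$$
\Big(1-\frac{\nu^2}{b^2}\Big)(1-\sigma b^2)-\Big(1-\frac{\nu^2}{\bar b^2}\Big)(1-\sigma\bar b^2)
=\sigma(\bar b^2-b^2)\Big(1-\frac{4\sigma^2}{\Pi(b)^2}\Big).
$$
For $b\ne\bar b$, there are therefore three possibilities.
\begin{itemize}
\item If $\Pi(b)<2\sigma$, then $b'$ lies strictly between $b$ and $\bar b$, so $\Pi(b')>\Pi(b)$.
\item If $\Pi(b)=2\sigma$, then $b'=\bar b$.
\item If $\Pi(b)>2\sigma$, then $\bar b$ lies strictly between $b$ and $b'$, so $\Pi(b')<\Pi(b)$.
\end{itemize}

On the interval $[b_-,b_+]=\{\Pi\ge2\sigma\}$, we have $b^3>8\sigma^3=2\nu^2$, and thus $b(b^2-\nu^2)>\nu^2$. On this interval, the logarithmic derivative of the right-hand side of (\ref{eq:bmap}) is
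$$
-\frac2{\bar b}+\frac{2\nu^2}{b(b^2-\nu^2)}-\frac{2\sigma\bar b}{1-\sigma\bar b^2}<0.
$$
So $b\mapsto b'$ is decreasing on $[b_-,b_+]$ and exchanges its endpoints. The interval is therefore invariant.

It follows that $\Pi(b_i)$ is eventually either increasing and below $2\sigma$, or nonincreasing and at least $2\sigma$. Any limit point $b$ of $(b_i)$ satisfies $\Pi(b')=\Pi(b)>0$. It cannot satisfy $b=\bar b$, where $\Pi$ is maximal. It cannot be $\nu$ either, because $\nu<b_-$ and $\Pi$ exceeds $\Pi(\nu)$ just to the right of $\nu$. Hence $\Pi(b_i)\to2\sigma$, and $b_i$ approaches $b_-$ and $b_+$ alternately. Consequently,
$$
\av_s=\frac12\left(\frac1{b_-+\mu}+\frac1{b_++\mu}\right)=\frac{1+\mu}{2(2\sigma+\mu)}=\frac{1+2\sigma^2}{4\sigma(1+\sigma)}.
$$

\emph{Dynamic ETM, step 1: a bound on the error.} Let
$$
\zeta(\tau)=\int_0^1v^2e^{4\tau v}\,dv\Big/\int_0^1e^{4\tau v}\,dv.
$$
The derivative of $\zeta$ is four times the covariance of $v$ and $v^2$ under the weight $e^{4\tau v}$. So $\zeta$ increases strictly from $\zeta(0)=1/3$ to $\zeta(+\infty)=1$.

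We show by induction that $\eta(t_i)\le3\theta\sigma\|x(t_i)\|^2$, and that $\|e\|<2\varepsilon\|x\|$ up to and including $t_{i+1}^-$. The first inequality holds for $i=0$. Assume it at $t_i$, and suppose that $\|e\|=2\varepsilon\|x\|$ occurs at an elapsed time $T\le\tau_i$. Let $X$ be the norm of the state at that time. For $t\in[0,T]$, we have $\|e(t_i+t)\|=2\varepsilon Xt/T$ and $\|x(t_i+t)\|\le(1+2\varepsilon)X$. Also,
$$
\|x(t_i)\|\le X+T\|x(t_i)\|\le(1+2T)X\le e^{2T}X.
$$
Since $(1+2\varepsilon)^2<4/3$, we get
$$
\eta(t_i+T)\le3\theta\sigma X^2+\frac{1-e^{-4T}}4\,\sigma X^2\left((1+2\varepsilon)^2-4\zeta(T)\right)<3\theta\sigma X^2.
$$
As $s=-3\sigma X^2$ at that time, this contradicts $\eta+\theta s\ge0$. Thus $\tau_i$ is finite, $x(t_{i+1})\neq0$, and
$$
D_i:=\frac{\|e(t_{i+1}^-)\|}{\varepsilon\|x(t_{i+1})\|}\in[1,2),\qquad
\eta(t_{i+1})=\theta\sigma\|x(t_{i+1})\|^2(D_i^2-1).
$$
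This completes the induction.

\emph{Step 2: exceptional initial conditions.} After $t_i$, the function $\eta+\theta s$ is positive up to the positive zero of $s$. At any later zero, its derivative is $(1+4\theta)s+\theta\dot s<0$. It therefore has a unique positive zero, which is simple. By the implicit function theorem, each $\tau_i$ is a real analytic function of $x(0)$ on the unit circle. For $x(0)=(0,1)$, we have $\tau_i\ge1/(\nu+\mu)>1$. So for each $i$, the equation $\tau_i=1$ holds on finitely many lines only. We discard all these lines, and then $y_i\ne0$ for all $i$.

\emph{Step 3: an approximate recursion.} Below, the constants in $O(\cdot)$ depend only on $\theta$. Let $r_i=|y_i|/(\varepsilon\|x(t_i)\|)$. On $[t_i,t_{i+1}]$, the ratio $\|x(t)\|/\|x(t_{i+1})\|$ is within $2\varepsilon$ of $1$. Together with $\tau_i|y_i|\le\|e(t_{i+1}^-)\|$, this gives
\begin{equation}
\label{eq:r}
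\tfrac34|\tau_i-1|\,r_i\le r_{i+1}\le|1-1/\tau_i|\,D_i.
\end{equation}
If $\tau_i>1$, then $r_{i+1}<2$, and in particular $z_{i+1}\ne0$. If $\tau_i\le1$, then $|y_i/z_i|$ is multiplied by $(1-\tau_i)/(1-\mu\tau_i)$, which is below $1$ and bounded away from $1$. Since $r_i$ is an increasing function of $|y_i/z_i|$, we have $r_i\le2$ for all large $i$. For such $i$,
\begin{equation}
\label{eq:speed}
D_i/\tau_i=r_i+O(\varepsilon).
\end{equation}
Now integrate the equation for $\eta$ over $[t_i,t_{i+1}]$ and divide by $\sigma\|x(t_{i+1})\|^2$. With $q_i=e^{-4\tau_i}$, we obtain for $i\ge1$
$$
\theta(D_i^2-1)=q_i\theta(D_{i-1}^2-1)+\frac{1-q_i}4\left(1-\zeta(\tau_i)D_i^2\right)+O(\varepsilon).
$$
In terms of the strictly decreasing function $F(\tau)=(1+4\theta)/(\zeta(\tau)+4\theta)$, this reads
\begin{equation}
\label{eq:D}
4\theta q_i(D_i^2-D_{i-1}^2)=(1-q_i)(\zeta(\tau_i)+4\theta)\left(F(\tau_i)-D_i^2\right)+O(\varepsilon).
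\end{equation}

\emph{Step 4: the deadbeat time $1$ is eventually overshot.} We claim that there is $\delta\in(0,1)$, depending only on $\theta$, such that for all small $\sigma$, every trajectory under consideration has $\tau_i\ge1+\delta$ for all large $i$.

Let $\mathcal S$ be the set of sequences $(D_i,\tau_i)_{i\in\Z}$ in $[1,2]\times[\frac12,+\infty]$ that satisfy (\ref{eq:D}) without the error term, together with
\begin{equation}
\label{eq:limit}
D_i/\tau_i\le|1-1/\tau_{i-1}|\,D_{i-1}\le D_{i-1}.
\end{equation}
This set is compact for the product topology and invariant under shifts.

If the claim fails, there are $\sigma_n\to0$ and corresponding trajectories on which $\tau_i\le1+1/n$ at arbitrarily large indices. Shift such an index to $0$, choosing it so large that $r\le2$ during the previous $n$ steps, and extract a convergent subsequence. By (\ref{eq:r})--(\ref{eq:D}), the limit is an element of $\mathcal S$ with $\tau_0\le1$. Then (\ref{eq:limit}) gives $D_0\le D_{-1}$, and (\ref{eq:D}) gives $D_0^2\ge F(\tau_0)\ge F(1)$. Thus the maximum $S$ of $D_0$ over $\mathcal S$ satisfies $S^2\ge F(1)$.

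Take an element of $\mathcal S$ and an index $j$ with $D_j=S$. As $D_j\ge D_{j-1}$, (\ref{eq:D}) gives $F(\tau_j)\ge S^2\ge F(1)$, so $\tau_j\le1$. By (\ref{eq:limit}), this forces $\tau_j=1$ and $D_{j-1}=S$. The same argument at $j-1$ gives $\tau_{j-1}=1$. Now (\ref{eq:limit}) yields $S\le0$, a contradiction. The claim is proved.

\emph{Step 5: conclusion.} Let $\sigma$ be small and $i$ large. If $r_i\le1/4$, then $\tau_i\ge3$ by (\ref{eq:speed}), and $r_{i+1}\ge\frac32r_i$ by (\ref{eq:r}). If $r_i>1/4$, then $r_{i+1}\ge3\delta/16$ by (\ref{eq:r}) and step 4. Since $r_i>0$ for all $i$, we eventually have $r_i\ge3\delta/16$. For $\sigma$ small enough, (\ref{eq:speed}) then gives $2/\tau_i\ge\delta/8$. Hence $\av_d\le16/\delta$.
\end{proof}

\end{document}
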